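\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{sketch}{\begin{proof}[Proof Sketch]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Casc}{\mathsf{Casc}}
\newcommand{\Out}{\mathsf{Outer}}
\newcommand{\In}{\mathsf{Inner}}
\newcommand{\Both}{\mathsf{Both}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\bin}{bin}

\title{An Exact Hierarchy of Recurrent Graph Neural Networks\\ and Arithmetic Circuits}
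\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barlag, Holzapfel, Strieker, Virtema and Vollmer compared recurrent graph neural networks (GNNs) over the reals with recurrent arithmetic circuits. Their simulations of circuits require extra sign gates, a normal form, or symmetry. We determine the power of each of their three network models exactly, under the same kind of input encoding. Outer recurrence captures recurrent circuits with the same gates, and one fixed network, which sums its neighbours and halts by majority vote, simulates all of them. Inner recurrence captures cascades of recurrent circuits with constantly many rounds. The two together capture recurrent circuits with sign gates. Over addition and multiplication these classes form a strict hierarchy. For example, no encoding and no halting rule lets outer recurrence compute $x^a+x^b$ from $x$, $a$ and $b$. With ReLU the hierarchy collapses. We also remove the normal form for ReLU, GELU and related activation functions, and show that some restriction is unavoidable for the sigmoid and $\tanh$.
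\end{abstract}

\section{Introduction}

A graph neural network (GNN) repeatedly replaces the feature of each node by a function of that feature and those of its neighbours. What such a network can compute, once training is set aside, has been described in terms of counting logics \cite{barcelo} and threshold circuits \cite{grohe}. Barlag et al.\ \cite{b24} treated GNNs as devices over the reals. In their \emph{circuit GNNs} (C-GNNs), the update at a node is carried out by an arithmetic circuit.

Recurrent GNNs run until a halting condition holds \cite{pflueger,ahvonen,bollen}. In 2026, Barlag et al.\ \cite{b26} introduced recurrent arithmetic circuits and recurrent C-GNNs. A network may iterate its layers (\emph{outer recurrence}), run a recurrent circuit inside each node (\emph{inner recurrence}), or do both. Their main result is that these networks and circuits simulate each other, up to an encoding of the input.

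The two directions use different resources. Outer recurrence is simulated by circuits that use the sign function only to decide when to halt \cite[Thm.~2]{b26}, but the converse puts sign gates into the layers \cite[Thm.~4]{b26}. If activation functions act on all nodes at once, the converse also needs a \emph{predecessor form} \cite[Thm.~5]{b26}. Inner recurrence is simulated by circuits with additional sign gates \cite[Thm.~3]{b26}, and is shown to simulate only symmetric circuits without them \cite[Thm.~6]{b26}. Barlag et al.\ ask whether their restrictions are necessary and how the models compare under simple reductions. They conjecture that inner and outer recurrence are incomparable when the input graph cannot be changed.

\medskip\noindent\textbf{Our contributions.}
We give matching simulations for all three models and then compare the resulting classes.

Outer recurrence corresponds exactly to recurrent circuits with the same gate types. The network need not depend on the circuit family: a single network with scalar features, sum aggregation and period three simulates every recurrent circuit. For ReLU and related activations the predecessor form can be dropped too. Inner recurrence simulates all recurrent circuits, symmetric or not, and corresponds exactly to what we call cascades of them. The combination of both kinds corresponds to recurrent circuits with sign gates.

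Over addition and multiplication, outer recurrence is strictly weaker than inner recurrence, which is strictly weaker than the combination. The lower bounds hold for encodings and circuits of any size and for arbitrary halting rules. They also show that the sign gates in Theorems~1 and~3 of \cite{b26} cannot be avoided. Once ReLU is available, the three classes coincide. Finally, we confirm the incomparability conjecture for arithmetic layers with or without sign gates.

\medskip\noindent\textbf{Comparison to previous work.}
The models are those of \cite{b26}, as is the idea of marking a node's task by its degree, adjusted with dummy leaves. The upper bounds for outer and combined recurrence are also from there. Rosenbluth and Grohe \cite{rg} characterise recurrent GNNs that receive finite bit strings and the graph size. Their result needs no circuit encoding, but it does not concern exact functions of real inputs.

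Cadilhac et al.\ \cite{cadilhac} use periodicity modulo primes to prove lower bounds for polynomial recursive sequences. Bournez \cite[Prop.~5]{bournez} shows that a polynomial map cannot switch an indicator exactly at an input-dependent time. Both results prescribe when a value has to appear, whereas a halting rule may select any point of an orbit. We therefore count the whole orbit. The count adapts the local analysis of iterates by Bell, Ghioca and Tucker \cite{bgt} and Poonen's difference-operator argument \cite{poonen} to positive characteristic. Related orbit counts over the $p$-adic integers appear in \cite{mw}. Our removal of symmetry is related to affine projections of symmetric polynomials \cite{shpilka} and to power-sum encodings of multisets \cite{zaheer}. The use of piecewise linear units for discrete control goes back to \cite{ss}.

\medskip\noindent\textbf{Organisation.}
Sections~\ref{sec:circuits} and~\ref{sec:networks} define circuits and networks. Section~\ref{sec:relations} gives the main theorem, the simulations in both directions, and the separations. Complete proofs of the sketched results are in the appendix.

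\section{Recurrent Arithmetic Circuits}\label{sec:circuits}

Let $\sign(y)=1$ for $y>0$ and $\sign(y)=0$ otherwise. Throughout, $\A$ is a finite set of functions $\R\to\R$, and $\A_s=\A\cup\{\sign\}$. A \emph{circuit over $\A$} has real constants, addition and multiplication gates of unbounded fan-in, and unary gates for the functions in $\A$. We fix $i\geq0$ and call a circuit family \emph{small} if it has size $n^{O(1)}$ and depth $O((\log n)^i)$. All results hold for every $i$. We write $\chi[\cdot]$ for the indicator of a condition.

\begin{definition}[\cite{b26}]
A \emph{recurrent circuit over $\A$} with $n$ inputs has $k\geq n$ memory gates, initial values $\bar a\in\R^{k-n}$, and two circuits.
\begin{itemize}
\item The \emph{underlying circuit}, over $\A$, computes from $z\in\R^k$ the new memory $U(z)\in\R^k$, a tuple $O(z)$ of outputs and a tuple $W(z)$ of halting values.
\item The \emph{halting circuit}, over $\{\sign\}$, computes $H(t,w)\in\{0,1\}$ from an iteration number $t\geq1$ and halting values $w$.
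\end{itemize}
On input $\bar x$, put $z_0=(\bar x,\bar a)$ and $z_t=U(z_{t-1})$. The result is $O(z_{t-1})$ for the least $t$ with $H(t,W(z_{t-1}))=1$. It is undefined if there is no such $t$.
\end{definition}

$\Rec[\A]$ is the class of families $(f_n)$ of partial functions computed by recurrent circuits over $\A$ with small underlying and halting circuits. In \cite{b26} it is written $\mathrm{rec}[\mathfrak F_s]\text{-}\mathfrak F[\A]$, with $\mathfrak F=\mathrm{FAC}^i_\R$. Halting circuits are indexed there by their arity, which amounts to the same after padding the list of halting values.

\begin{remark}\label{rem:load}
A recurrent circuit can keep its iteration number in memory. It can also start by applying a non-recurrent circuit $g$ to its input. For this it stores $\bar x$, keeps a bit $e$ that is $1$ only in the first iteration, and uses $e\cdot(g(\bar x),\bar a)+(1-e)z$ in place of $z$.
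\end{remark}

\begin{example}\label{ex:basic}
The following are recurrent circuits over $\emptyset$. In both, $c$ is initially $1$.
\begin{enumerate}
\item With memory $(x,a,c)$, update $c\gets cx$, output $cx$, and halt when $t\geq a$. The result is $x^{\lceil a\rceil}$ for $a>0$.
\item With memory $(y,c)$, update $c\gets0$, output the current $c$, and halt when $y>0$ or $t\geq2$. The result is $\sign(y)$.
\end{enumerate}
\end{example}

To describe inner recurrence we need several loops that halt independently.

\begin{definition}
A \emph{cascade over $\A$} is a sequence of \emph{rounds}, each a non-empty list of recurrent circuits over $\A$ with one output. The members of the first round read the input. Those of a later round read the results of the preceding round. The cascade returns the results of its last round, and is undefined if some member does not halt.

$\Casc[\A]$ is the class of families computed by cascades with a constant number of rounds and $n^{O(1)}$ members, whose circuits obey common bounds $n^{O(1)}$ on size and $O((\log n)^i)$ on depth.
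\end{definition}

Using one member per output shows that $\Rec[\A]\subseteq\Casc[\A]$.

\section{Network Model}\label{sec:networks}

\subsection{Recurrent Circuit Graph Neural Networks}

A \emph{labelled graph} $\G$ is a finite simple undirected graph with ordered node set $V$ and features $h^{(0)}_v\in\R$. Its encoding $\langle\G\rangle$ lists the adjacency matrix and then the features. A \emph{layer function} is a family $(f_d)_{d\geq0}$ of partial functions $\R^{1+d}\to\R$ that are symmetric in their last $d$ arguments.

\begin{definition}[\cite{b26}]
A \emph{recurrent C-GNN over $\A$}, or \emph{network}, consists of a periodic sequence of layer functions $f^{(t)}$ and activations $\sigma^{(t)}\in\A\cup\{\mathrm{id}\}$, together with a halting function. Layer $t\geq1$ computes
\[
h_v^{(t)}=\sigma^{(t)}\Bigl(f^{(t)}_{\deg v}\bigl(h_v^{(t-1)},(h_u^{(t-1)})_{u\in N(v)}\bigr)\Bigr).
\]
The halting function maps $t$ and all the features $h^{(t)}_v$ to a bit. It is symmetric in the features and has small circuits over $\{\sign\}$. The network returns the features after the first layer in which this bit is $1$. The result is undefined if that never happens or if an update on the way is undefined.
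\end{definition}

The network has \emph{outer recurrence} if its layer functions have small non-recurrent circuits over $\A$. It has \emph{both kinds of recurrence} if its layer functions lie in $\Rec[\A]$. It has \emph{inner recurrence} if they lie in $\Rec[\A]$ and the number of layers is fixed.

\subsection{Input Encodings}

\begin{definition}
A \emph{template} $T$ with $n$ inputs is a graph with a list of output nodes, in which each node is labelled by a real constant or by one of the symbols $x_1,\dots,x_n$. Substituting $\bar x\in\R^n$ gives a labelled graph $T(\bar x)$. A network \emph{realises} a partial function $f$ on $T$ if its result on $T(\bar x)$ is defined exactly when $f(\bar x)$ is, and the output nodes then carry $f(\bar x)$.

$\Out[\A]$, $\In[\A]$ and $\Both[\A]$ consist of the families $(f_n)$ that are realised, on templates of size $n^{O(1)}$, by one network over $\A$ of the respective kind.
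\end{definition}

The encodings in \cite{b26} are templates that are computed from the circuit in logarithmic space, with the circuit's real constants treated as symbols. Every template we construct is of this kind. Our lower bounds apply to all templates, and they hold even if the result only has to occur somewhere among the final features.

\section{Relations Between Recurrent Circuits and Recurrent GNNs}\label{sec:relations}

\subsection{Overview of Results}

\begin{theorem}[Main theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\A$,
\[
\Out[\A]=\Rec[\A],\qquad \In[\A]=\Casc[\A],\qquad \Both[\A]=\Rec[\A_s].
\]
In the first and third cases, one network realises the entire class.
\item[(b)] $\Out[\emptyset]\subsetneq\In[\emptyset]\subsetneq\Both[\emptyset]$.
\item[(c)] If $\relu\in\A$, then $\Out[\A]=\In[\A]=\Both[\A]$.
\end{enumerate}
\end{theorem}

Part (a) combines Theorems~\ref{thm:upper}, \ref{thm:outer} and~\ref{thm:inner} with Corollary~\ref{cor:both}. It gives $\Out[\A]\subseteq\In[\A]$, while $\In[\A]\subseteq\Both[\A]$ holds by definition. Parts (b) and (c) then follow from Theorems~\ref{thm:sep} and~\ref{thm:relu}. Table~\ref{tab:results} compares (a) with the earlier simulations.

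\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Recurrence & Upper bound in \cite{b26} & Converse in \cite{b26} & Exact class\\
\midrule
outer & $\Rec[\A]$ & adds sign gates to the layers & $\Rec[\A]$\\
inner & $\Rec[\A_s]$ & symmetric circuits over $\A$ & $\Casc[\A]$\\
both & $\Rec[\A_s]$ & via outer recurrence with sign & $\Rec[\A_s]$\\
\bottomrule
\end{tabular}
\caption{Networks over $\A$ and their circuit classes.}\label{tab:results}
\end{table}

Section~4.1 of \cite{b26} remarks that, under logspace encodings, outer recurrence is as strong as both kinds together. By (a) this is true when the layers contain sign gates. By (b) it fails for purely arithmetic layers.

\subsection{Simulating Recurrent GNNs With Circuits}\label{sec:upper}

The new case in the next theorem is inner recurrence. The other two follow \cite[Thm.~2, Cor.~1]{b26}, and we include their proofs for completeness.

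\begin{theorem}\label{thm:upper}
Consider the function that a network over $\A$ computes on encoded labelled graphs. It lies in $\Rec[\A]$ for outer recurrence, in $\Casc[\A]$ for inner recurrence, and in $\Rec[\A_s]$ for both kinds. The same holds for every family that the network realises on templates of polynomial size.
\end{theorem}

\begin{sketch}
A layer with inner recurrence takes three rounds. The first collects the neighbours' features, the second runs the circuit for each node and each possible degree, and the third selects the right results. Circuits for a wrong degree are made to halt at once.
\end{sketch}

\subsection{Simulating Circuits With Recurrent C-GNNs}\label{sec:lower}

\noindent\textbf{Simulation with outer recurrence.}
Let $\Phi_\A$ consist of the following functions of $y$:
\[
\pm y,\qquad \pm y^2/2,\qquad \pm(\sigma(y)-\sigma(0)),\qquad \pm\sigma(0)\,y\qquad(\sigma\in\A).
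\]
All of them vanish at $0$. For a tuple $w$, let $\vote(w)$ be the number of positive entries minus the number of negative entries.

\begin{theorem}\label{thm:outer}
There is a network $\mathcal U_\A$ over $\A$ with outer recurrence that realises the function of every recurrent circuit over $\A$, on a template computable in logarithmic space. Its layers have the form
\[
h_v^{(t)}=\varphi\Bigl(\sum_{u\in N(v)}h_u^{(t-1)}\Bigr),
\]
where $\varphi\in\Phi_\A\cup\{0\}$ depends only on $\deg v$ and $t\bmod3$. It halts when $\vote(h^{(t)})>0$.

For a small circuit family, the same layers with a halting function adapted to the family need only $O((\log n)^{i+1})$ layers per iteration.
\end{theorem}

\begin{sketch}
A binary counter tries all values for the sign gates of the halting circuit, and a vote checks each guess. The resulting circuit is laid out on a ring of levels, only one of which is non-zero at a time. Every value except the votes is accompanied by its negative, so only the votes affect the majority. For the faster version, the order of the halting values is encoded in their magnitudes.
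\end{sketch}

With the fixed majority rule, the running time grows by a further factor $2^s$, where $s$ is the number of sign gates in the halting circuit.

\begin{corollary}\label{cor:both}
One network over $\A$ with both kinds of recurrence realises all of $\Rec[\A_s]$.
\end{corollary}

\begin{proof}
By Example~\ref{ex:basic} and Remark~\ref{rem:load}, the layer functions of $\mathcal U_{\A_s}$ lie in $\Rec[\A]$.
\end{proof}

So far the functions in $\A$ were gates inside the nodes. We now allow them only as activations, applied to every node at once. This is the setting in which \cite{b26} assumes predecessor form.

\begin{theorem}\label{thm:global}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that each $\sigma\in\A$ satisfies $\sigma(y)-\sigma(-y)=c_\sigma y$ for a constant $c_\sigma\neq0$. Then one network with outer recurrence, layer functions of degree at most two in the neighbour sum, and activations from $\A\cup\{\mathrm{id}\}$ realises all of $\Rec[\A]$.
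\item[(b)] Let $\sigma$ be bounded, non-constant and real analytic on $\R$. No network with layer functions in $\Rec[\{\sign\}]$ and activations from $\{\sigma,\mathrm{id}\}$ has, on any template, $x+\sigma(x)$ among its final features for every $x\in\R$.
\end{enumerate}
\end{theorem}

\begin{sketch}
In (a), a value $y$ survives an activation as the pair $\sigma(y),\sigma(-y)$. In (b), each branch of the computation gives an analytic function that is either a polynomial or bounded.
\end{sketch}

Part (a) covers ReLU, leaky ReLU, softplus, GELU and SiLU. Part (b) covers the logistic sigmoid, $\tanh$ and $\arctan$, for which some restriction on the circuits is therefore necessary.

\medskip\noindent\textbf{Simulation with inner recurrence.}
A node receives an unordered collection of scalars, and its underlying circuit has no sign gates with which to sort them. The next lemma transmits an ordered tuple nevertheless. Write $p_k(w)=\sum_jw_j^k$.

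\begin{lemma}\label{lem:decode}
For every $m\geq1$ there are an affine map $E\colon\R^m\to\R^{2m(2m-1)}$, each coordinate of which depends on one variable, and a linear map $\Lambda$ such that for all $y\in\R^m$,
\[
y=\Lambda\bigl(p_1(E(y)),p_3(E(y)),\dots,p_{2m-1}(E(y))\bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:inner}
Every family in $\Casc[\A]$ with $r$ rounds is realised by a network over $\A$ with inner recurrence, $2r$ layers and identity activations. The templates have polynomial size and depend only on $n$ and the number of members in each round. In particular, two layers suffice for every family in $\Rec[\A]$.
\end{theorem}

\begin{sketch}
One layer applies $E$ to the results of the previous round. In the next, a node for each member recovers them from power sums and runs that member.
\end{sketch}

\subsection{Separating the Models}\label{sec:sep}

The lower bounds rest on the fact that polynomial maps have short orbits in positive characteristic.

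\begin{lemma}\label{lem:orbit}
For every finite field $\F_q$ and every $k\geq1$ there is a constant $c$ with the following property. If $F$ is a polynomial self-map of $\F_q[X]^k$, $z\in\F_q[X]^k$ and $N\geq1$, then the iterates $F^t(z)$, $t\geq0$, have at most $cN$ residues modulo $X^N$.
\end{lemma}

For $m=\sum_jm_j2^j\in\N$ with $m_j\in\{0,1\}$, let $\bin(x,m)=\sum_jm_jx^j$.

\begin{theorem}\label{thm:sep}
\leavevmode
\begin{enumerate}
\item[(a)] A cascade over $\emptyset$ computes $x^a+x^b$ for all $x\in\R$ and integers $a,b\geq1$. No network over $\emptyset$ with outer recurrence has this value among its final features for all such inputs, on any template.
\item[(b)] A recurrent circuit over $\{\sign\}$ computes $\bin(x,m)$ for all $x\in\R$ and $m\in\N$. No network over $\emptyset$ with inner recurrence has this value among its final features for all such inputs, on any template.
\end{enumerate}
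Both lower bounds hold for circuits of any size, for feature vectors of any fixed dimension, and for arbitrary rules deciding when the recurrences stop.
\end{theorem}

\begin{sketch}
Choose $x$ transcendental over the constants involved, and map the computation homomorphically into $\F_q[X]$. Modulo $X^N$, one loop yields $O(N)$ results, and a fixed number of loops yields $N^{O(1)}$. The two functions require $\Omega(N^2)$ and $2^N$ results.
\end{sketch}

The function in (a) is the composition of $(x,a,b)\mapsto(x,x^a,b)$ and $(x,y,b)\mapsto y+x^b$. Both are computed as in Example~\ref{ex:basic}, so $\Rec[\emptyset]$ is not closed under composition. Nor does it contain $\In[\emptyset]$. Hence the sign gates added in Theorems~1 and~3 of \cite{b26} cannot be omitted. They can, however, be replaced by a continuous function.

\begin{theorem}\label{thm:relu}
If $\relu\in\A$, then $\Rec[\A]=\Rec[\A_s]$.
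\end{theorem}

\begin{sketch}
A counter machine, implemented with ReLU, enumerates all finite sequences of guesses for the sign gates. Two accumulators tell the halting circuit whether all guesses of the current attempt were right.
\end{sketch}

With Theorem~\ref{thm:global}(a), this gives one network with quadratic layers and ReLU and identity activations that realises all of $\Both[\emptyset]$. We claim no polynomial bound on its slowdown.

We finish with the conjecture from \cite{b26}, in which no encoding is allowed.

\begin{theorem}\label{thm:incomparable}
Let $\A$ be $\emptyset$ or $\{\sign\}$. As models computing functions on labelled graphs, networks over $\A$ with inner recurrence and with outer recurrence are incomparable.
\end{theorem}

\begin{sketch}
Only outer recurrence can output the length of a cycle. Only inner recurrence can map a single node with label $x>0$ to $x^{\lceil x\rceil}$, since degrees multiply under composition.
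\end{sketch}

\section{Conclusion}

Each kind of recurrence in C-GNNs has an exact circuit counterpart. The three classes are distinct over addition and multiplication, and equal in the presence of ReLU. As in \cite{b26}, the correspondences are relative to an encoding of the input.

Our separations concern exact real outputs, and we do not know whether they persist for Boolean classifiers or with sigmoid gates. It is also open whether cascades gain power with every additional round, and whether the factor $2^s$ is necessary for a fixed halting rule and purely arithmetic layers.

\appendix
\section{Appendix}

\subsection{Proofs of Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $(m_{vu})$ be the adjacency matrix. For $0\leq d<|V|$ and $1\leq j<|V|$, put
\[
\delta_{v,d}=\chi\Bigl[\sum_um_{vu}=d\Bigr],\qquad
y_{v,j}=\sum_um_{vu}\,\chi\Bigl[\sum_{u'\leq u}m_{vu'}=j\Bigr]h_u .
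\]
The sums inside the indicators lie in $\{0,\dots,|V|\}$. As in \cite{b24}, the indicators can therefore be computed by Lagrange polynomials, in constant depth and polynomial size over $\emptyset$. For $j\leq\deg v$, the value $y_{v,j}$ is the feature of the $j$th neighbour of $v$. A layer with function $f$ and activation $\sigma$ thus gives $v$ the feature
\begin{equation}\label{eq:layer}
\sigma\Bigl(\sum_d\delta_{v,d}\,f_d(h_v,y_{v,1},\dots,y_{v,d})\Bigr),
\end{equation}
where terms with $\delta_{v,d}=0$ count as $0$.

\emph{Outer recurrence.} Store the matrix, the features, and a cyclically shifted unit vector that marks the position in the period. One iteration evaluates \eqref{eq:layer} for all positions and selects the current one. The new features are the halting values, and the halting circuit is that of the network.

\emph{Inner recurrence.} A non-recurrent circuit is a recurrent one that halts immediately. Use three rounds per layer, copying the matrix and other required values along. The first computes all $\delta_{v,d}$ and $y_{v,j}$. The second runs the circuit for $f_d$ for each pair $(v,d)$, with its halting function $H$ replaced by $\sign(H+1-\delta_{v,d})$. The third evaluates \eqref{eq:layer}. A member diverges exactly if $d=\deg v$ and the update of $v$ is undefined.

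\emph{Both kinds.} Store the data used for outer recurrence and a layer counter. For each position in the period and each $(v,d)$, keep a copy of the recurrent circuit for $f_d$, with its own iteration counter, completion bit and result register. One iteration advances all copies and evaluates their halting circuits with sign gates. When a copy first meets its halting condition, it stores its output and sets its bit. Once the bits of all copies with the current position and $\delta_{v,d}=1$ are set, apply \eqref{eq:layer}, consult the network's halting circuit, advance the position and layer counter, and reload the copies. Each conditional assignment has the form $ey+(1-e)y'$ for a bit $e$, so this control adds constant depth and polynomial size.

Finally, $\langle T(\bar x)\rangle$ consists of constants and copies of inputs. It can be produced by Remark~\ref{rem:load} or by one extra round. For templates of polynomial size, the resulting circuits are small in $n$.
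\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

\subsubsection{Simulation With Outer Recurrence}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Let the circuit be given by $U,O,W,H$, where $H$ has $s$ sign gates.

\emph{Step 1: halting by a vote.}
Extend the memory $z$ by a counter $t$, initially $1$, and bits $b_1,\dots,b_s$, initially $0$. With $c_j=b_1\cdots b_{j-1}$ and $e=b_1\cdots b_s$, update
\[
b_j\gets b_j+c_j-2b_jc_j,\qquad z\gets z+e\,(U(z)-z),\qquad t\gets t+e .
\]
The first rule increments $b$ modulo $2^s$. So for $t=1,2,\dots$ in turn, $z$ stays equal to $z_{t-1}$ while $b$ runs through $\{0,1\}^s$. The output remains $O(z)$.

Evaluate $H$ on $(t,W(z))$ with the value of its $j$th sign gate replaced by $b_j$. This uses no sign gates. Let $y_j$ be the resulting argument of that gate, and $\eta$ the resulting output. The number of $j$ with $b_j\neq\sign(y_j)$ is
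\[
\mathrm{err}=\sum_{j=1}^s\bigl(\sign(b_j)-\sign(b_jy_j)+\sign((1-b_j)y_j)\bigr).
\]
By induction along a topological order of $H$, exactly one $b$ has $\mathrm{err}=0$, and for this $b$ we have $\eta=H(t,W(z))$. Hence $\sign(\eta)-\mathrm{err}>0$ if and only if $b$ is this tuple and $H(t,W(z))=1$.

The expression $\sign(\eta)-\mathrm{err}$ is a sum of terms $\varepsilon\sign(y)$ with $\varepsilon=\pm1$, and
\[
\vote(\varepsilon y,\varepsilon y^2)=2\varepsilon\sign(y).
\]
Take these pairs as the new halting values, and halt when their vote is positive. This gives a recurrent circuit over $\A$ for the same partial function.

\emph{Step 2: gates that sum their inputs.}
Turn the constants of the original circuits, and the constant $1$, into memory gates that keep their values. Rewrite the underlying circuit so that every other gate applies a function from $\Phi_\A$ to the sum of its predecessors. Products are split into balanced binary trees and computed by
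\[
yy'=\tfrac12(y+y')^2-\tfrac12y^2-\tfrac12y'^2 .
\]
A gate $\sigma$ is computed as $(\sigma(y)-\sigma(0))+\sigma(0)\cdot1$. Repeated operands and the integer coefficients we introduced are obtained from copies made with $\pm y$. The size stays polynomial, and the depth grows by a factor logarithmic in the size.

\emph{Step 3: the template.}
Let $L\geq3$ be a multiple of $3$ that exceeds this depth. It can be chosen from the number of gates, or from a known depth bound. The template has levels $0,\dots,L-1$, read modulo $L$. Each node on a level has a \emph{role} in $\Phi_\A$ and \emph{parents} on the preceding level.
\begin{itemize}
\item Level $0$ has a node $(g,0)$ for each memory gate $g$, a node for each output, and a node for each halting value. Each has role $y$. Its only parent is $(g',L-1)$, where $g'$ computes the new memory value, output or halting value in question.
\item Level $\ell\geq1$ has a node $(g,\ell)$ for every gate $g$. If $g$ is a memory gate, the role is $y$ and the parent is $(g,\ell-1)$. Otherwise the role is the function of $g$, and the parents are the existing nodes $(g',\ell-1)$ with $g'$ a predecessor of $g$.
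\item Each of these nodes, except those for halting values, gets a \emph{twin} on its level with the same parents and the negated role. Twins are not parents of any node.
\end{itemize}
Join every node to its parents. Let $K=3|\Phi_\A|$, and fix a bijection between residues modulo $K$ and pairs consisting of a role and a residue modulo $3$. Attach at most $K+1$ leaves to each node, so that its degree is at least $2$ and encodes, modulo $K$, its role and its level modulo $3$. Label the memory nodes of level $0$ with the initial memory, and all other nodes with $0$.

All three steps consist of local replacements and loops over indices of polynomial range. They can be carried out in logarithmic space.

\emph{Step 4: the network.}
In layer $t$, a node of degree at least $2$ with code $(\varphi,t\bmod3)$ applies $\varphi$ to the sum of its neighbours. Every other node returns $0$. This rule does not depend on the circuit.

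We claim that after layer $t$ all features outside level $t$ are $0$. This holds for $t=0$. Assume it for $t$. In layer $t+1$, only leaves and nodes on levels $t\pm1$ can see a non-zero sum. Leaves return $0$. So do the nodes on level $t-1$, because $t-1\not\equiv t+1\pmod3$. Nodes that see the sum $0$ return $0$, because every role vanishes at $0$. This proves the claim. It also shows that each node on level $t+1$ applies its role to the sum of its parents.

By induction on $\ell$, in each passage around the ring the node $(g,\ell)$ receives the value of $g$ whenever $g$ has depth at most $\ell$. After layer $jL$, level $0$ therefore holds the new memory, outputs and halting values of iteration $j$. After every layer $t\geq1$, each twin cancels its partner in the vote. So the vote is $0$ if $L\nmid t$, and it is the vote of iteration $j$ if $t=jL$. The network halts exactly when the circuit does, with the right outputs.

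\emph{The faster version.}
Replace Step~1 as follows. Keep $t$ in memory and write $(w_1,\dots,w_r)=(t,W(z))$. Let $M$ be $1$ plus the sum of the squares of all $w_j$, all outputs and all new memory values, including the constants stored in Step~2. Each of these numbers has absolute value less than $M$. Use the halting values
\[
M,\quad 3M+w_1,\quad 5M+w_2,\quad\dots,\quad(2r+1)M+w_r .
\]
They are positive and strictly increasing. Steps~2 to~4 apply with $L=O((\log n)^{i+1})$. The vote is now positive exactly after the layers divisible by $L$, and then the halting values are the $r+1$ largest features in the graph.

If the template for input length $n$ has $S$ nodes, add isolated nodes with label $0$ until $|V|=(n+S)^2+n$. Then $n=|V|-\lfloor\sqrt{|V|}\rfloor^2$, so the halting circuit for $|V|$ nodes may depend on $n$. It extracts the largest features as
\[
\sum_vh_v\,\chi\Bigl[\sum_u\sign(h_u-h_v)=j\Bigr]\qquad(0\leq j\leq r),
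\]
recovers $w_1,\dots,w_r$ linearly, and evaluates $H$. It returns $1$ if both this value and the vote are positive. This circuit is symmetric and small. For unused graph sizes take the constant $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(a) For $\A=\emptyset$ use Theorem~\ref{thm:outer}. Otherwise let $\A=\{\sigma_1,\dots,\sigma_r\}$, $\tau_j=\sigma_j-\sigma_j(0)$, $c_j=c_{\sigma_j}$ and $\rho=3r+1$. Start from the ring of Step~3, before leaves are attached. After each level insert $r$ blocks of three levels. The value of a node is carried through block $j$ along two paths, with roles
\[
y,\ \ \tau_j(y),\ \ y/c_j\qquad\text{and}\qquad -y,\ \ \tau_j(y),\ \ -y/c_j .
\]
By the hypothesis on $\sigma_j$, the values at the two ends add up to the value that entered. The ends jointly serve as the parents for the next block or original level. There is one exception. A node with role $\pm\tau_j$ gets role $y$ instead, and its value crosses block $j$ on a single path with roles $y,\tau_j(y),\pm y$.

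The new ring computes the same values on level $0$. All nodes on levels congruent to $3j-1$ modulo $\rho$ have role $\tau_j$. All remaining roles are polynomials of degree at most two from a fixed finite set, and they vanish at $0$. Let degrees encode the role and the level modulo $\rho$, with a fixed modulus $K\geq3$. Since $\rho\geq4$, the argument of Step~4 applies with $\rho$ in place of $3$.

In a layer $t\equiv3j-1\pmod\rho$, let the layer function return the neighbour sum at nodes whose level is congruent to $t$, and $0$ elsewhere. Use the activation $\sigma_j$. Every node of the graph, including the leaves, then holds its intended value plus $\sigma_j(0)$. The next layer corrects this by subtracting $\sigma_j(0)\deg v$ from the neighbour sum of $v$. All other layers have the identity activation.

It remains to prevent halting in the middle of the ring. Let $S$ be the number of nodes so far and $B=(S+K)^2$. Add to level $0$ another $B$ copies of the memory node for the constant $1$ and $B$ copies of its twin, all with label $0$ and without children. Then attach the leaves. We have
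\[
S^2\leq|V|\leq(K+2)(S+2B)\leq3(K+2)B<B^2 .
\]
Let $P$ and $Q$ count the positive and the negative features. Halt if $P>Q$ and $Q^2>|V|$. When the current level is not $0$, all but at most $S$ nodes share one value. Then $\min(P,Q)\leq S$, and the network does not halt. When the current level is $0$, we have $Q\geq B$, and $P-Q$ is the vote of Step~1. So the network halts at the right time.

(b) Suppose that such a network and template exist. For each $x$, record the number of layers, the iteration counts of all inner circuits, the values of all sign gates, and a node that ends with $x+\sigma(x)$. There are countably many records, so uncountably many $x$ share one.

Fix the counts and the sign gates as in that record. The final feature of the recorded node becomes an analytic function $g$ on $\R$. It agrees with $x+\sigma(x)$ on an uncountable set, hence everywhere. If no layer applies $\sigma$, then $g$ is a polynomial. Otherwise $g$ is a polynomial in the features after the last application of $\sigma$, and so it is bounded. But $x+\sigma(x)$ is unbounded, and it is not a polynomial because $\sigma$ is bounded and non-constant.
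\end{proof}

\subsubsection{Simulation With Inner Recurrence}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $K=2m-1$ and $\beta=(1,\dots,K)$. The Jacobian of $(p_1,\dots,p_K)\colon\R^K\to\R^K$ at $\beta$ is $(kj^{k-1})_{k,j}$, an invertible matrix of Vandermonde type. By the inverse function theorem there is $\gamma\in\R^K$ with
\[
p_k(\gamma)=p_k(\beta)\quad(2\leq k\leq K),\qquad\delta:=p_1(\beta)-p_1(\gamma)\neq0 .
\]
Let $E(y)$ list the numbers $u+\beta_jy_u$ and $-(u+\gamma_jy_u)$ for $1\leq u\leq m$ and $1\leq j\leq K$. For odd $k\leq K$, the binomial theorem gives
\[
p_k(E(y))=\sum_{u=1}^m\sum_{\ell=1}^k\binom k\ell u^{k-\ell}y_u^\ell\bigl(p_\ell(\beta)-p_\ell(\gamma)\bigr)
=k\delta\sum_{u=1}^mu^{k-1}y_u .
\]
For $k=1,3,\dots,2m-1$, the matrix $(u^{k-1})_{k,u}$ is the Vandermonde matrix of $1^2,\dots,m^2$. So the right-hand sides form an invertible linear map of $y$. Let $\Lambda$ be its inverse.
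\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
The template has levels $0,\dots,2r$. Level $0$ has a node for each input, and level $2j$ has a node for each member of round $j$. If level $2j-2$ has $m$ nodes, then level $2j-1$ has a \emph{relay} for each coordinate of the map $E$ for this $m$. A relay is joined to the node of level $2j-2$ on which its coordinate depends, and to all nodes of level $2j$. The output nodes are those of level $2r$.

Number these nodes $1,\dots,S$, and attach leaves so that node $u$ has degree $(n+S+u)^2+n$. A degree $d$ of this form determines $n=d-\lfloor\sqrt d\rfloor^2$, hence $S$, and hence $u$. So no two non-leaf nodes have the same degree, even in templates for different $n$, and we may prescribe a separate circuit for each. Label level $0$ with the inputs and all other nodes with $0$. The template has polynomial size and is computable in logarithmic space.

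In layer $t$, all nodes outside level $t$ return $0$, as do nodes of unused degrees. In layer $2j-1$, the neighbour sum of a relay is the value of its neighbour on level $2j-2$. The relay applies its coordinate of $E$ to this sum. In layer $2j$, a node on level $2j$ therefore sees the entries of $E(y)$ and some zeros, where $y$ is the input of round $j$. Zeros do not affect power sums. By Lemma~\ref{lem:decode}, a symmetric circuit over $\emptyset$ of constant depth recovers $y$. Using Remark~\ref{rem:load}, the node runs its member of the cascade on $y$.

On all inputs, these circuits access the neighbours only through power sums, so they define layer functions. They are small in $d$ because $d\geq n$. By induction on $j$, the first $2j$ layers are defined exactly if the first $j$ rounds are, and level $2j$ then holds the results of round $j$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sep}}

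\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Let $D=\F_q[X]$, of characteristic $p$. There are $q^k$ residues modulo $X$. Hence there are $t_0\geq0$ and $r\geq1$ with $t_0+r\leq q^k$ such that $z'=F^{t_0}(z)$ satisfies $F^r(z')\equiv z'\pmod X$. For variables $Y=(Y_1,\dots,Y_k)$ put
\[
G(Y)=\frac{F^r(z'+XY)-z'}{X}.
\]
The constant term of the numerator is divisible by $X$, and its terms of degree $j\geq1$ in $Y$ are divisible by $X^j$. So $G$ has coefficients in $D$ and is affine modulo $X$. By induction,
\begin{equation}\label{eq:conj}
F^{rj}(z')=z'+X\,G^j(0)\qquad(j\geq0).
\end{equation}

The affine self-maps of $\F_q^k$ form a monoid with $q^{k^2+k}$ elements. Each therefore has an idempotent power with exponent between $1$ and $q^{k^2+k}$. Choose such an exponent $s$ for $G$ modulo $X$. Then $J=G^s$ satisfies $J\circ J\equiv J\pmod X$, coefficient by coefficient.

Define the $D$-linear operator $\Theta$ on $D[Y]$ by $\Theta g=g\circ J$. The operator $\Theta^2-\Theta$ maps $D[Y]$ into $X\,D[Y]$. By linearity, its $P$th power maps $D[Y]$ into $X^PD[Y]$. Let $P$ be the least power of $p$ with $P\geq N$, so that $P\leq pN$. In characteristic $p$,
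\[
(\Theta^2-\Theta)^P=\Theta^{2P}-\Theta^P .
\]
Applying this to $Y_1,\dots,Y_k$ gives $J^{2P}\equiv J^P\pmod{X^N}$. By \eqref{eq:conj},
\[
F^{t_0+2rsP}(z)\equiv F^{t_0+rsP}(z)\pmod{X^N}.
\]
Since $F$ preserves congruences, the orbit has at most $t_0+2rsP\leq(q^k+2p\,q^{k^2+2k})N$ residues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Upper bounds.}
For (a), compute $x^a$ and $x^b$ in one round by Example~\ref{ex:basic}, and add them in a second round. For (b), use the memory $(x,m,k,y,w)$ with $k=y=0$ and $w=1$ initially. Update
\[
(m,k,y,w)\gets
\begin{cases}
(m-2,\ k+1,\ y,\ w)&\text{if }m>1,\\
(k,\ 0,\ y+mw,\ wx)&\text{otherwise.}
\end{cases}
\]
Halt with output $y$ when $m=k=0$. The quantity $y+w\bin(x,m+2k)$ is invariant. The first case decreases $m$ and preserves $m+2k$, while the second replaces $m+2k$ by $\lfloor(m+2k)/2\rfloor$. So the circuit halts with the right result.

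\emph{Reduction to positive characteristic.}
Fix a network over $\emptyset$ and a template with node set $V$. The layers are periodic and the template has finitely many degrees, so only finitely many underlying circuits are used. Let $R\subseteq\R$ be the ring generated by $1$, their constants and initial memory values, and the constants of the template.

Choose a maximal ideal $\mathfrak m$ of $R$. A field that is finitely generated as a ring is finite \cite[Ch.~7, Ex.~6]{am}, so $R/\mathfrak m=\F_q$, of some characteristic $p$. Since $R$ is countable, some $\xi\in\R$ is transcendental over its fraction field. The quotient map therefore extends to a ring homomorphism
\[
\pi\colon R[\xi]\to\F_q[X],\qquad\pi(\xi)=X .
\]
Set $x=\xi$ and let the other inputs be integers. All features and memory values then lie in $R[\xi]$, and $\pi$ commutes with every polynomial update once its coefficients are reduced. Halting rules only select how often these updates are applied. By the \emph{residue} of a value we mean its image under $\pi$ modulo $X^N$. All constants in the estimates below are independent of $N$.

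\emph{Lower bound in (a).}
As $a$ and $b$ vary, the initial feature vector has at most $p^2$ images under $\pi$. One period of the network is a polynomial map $F$ with coefficients in $R$. Every later feature vector arises from an iterate of $F$ by one of finitely many initial segments of the period. By Lemma~\ref{lem:orbit}, the features of all nodes, in all layers and for all $a,b$, have $O(N)$ residues in total. But the values $\xi^a+\xi^b$ with $1\leq a<b<N$ have the $\binom{N-1}{2}$ distinct residues $X^a+X^b$. This is a contradiction for large $N$.

\emph{Lower bound in (b).}
Let $\nu_j$ be the number of residues of the feature vector after layer $j$, as $m$ ranges over $\N$. Then $\nu_0\leq p$. The residue of that vector determines the residue of the initial memory of each node's circuit in layer $j+1$, and hence the residues along its orbit. The node's result is a fixed polynomial in some point of this orbit. By Lemma~\ref{lem:orbit} it has at most $cN$ possible residues, where $c$ is the largest of finitely many constants. Thus $\nu_{j+1}\leq\nu_j(cN)^{|V|}$.

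With $\ell$ layers, the final features have at most $|V|\,p\,(cN)^{\ell|V|}$ residues in total. But the values $\bin(\xi,m)$ with $0\leq m<2^N$ have $2^N$ distinct residues. This is again a contradiction for large $N$.

Neither argument uses a size bound or any property of the halting rules. Feature vectors only multiply the number of coordinates by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Take a recurrent circuit over $\A_s$. Move its iteration counter and halting circuit into the underlying circuit, so that one gate $\eta$ holds the halting bit. Let $s$ be the total number of sign gates.

Counter machines can simulate Turing machines \cite{minsky}. Hence some fixed counter machine prints an infinite sequence that lists all finite words over $\{0,1,\mathsf{step}\}$, each preceded by the symbol $\mathsf{reset}$. One move of this machine is computed by a circuit over $\{\relu\}$ of constant size. The state is stored as a unit vector, and a counter $c\in\N$ is tested for zero by $\relu(1-c)$. This circuit also computes bits that indicate which symbol, if any, is printed.

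The new recurrent circuit makes one move of the machine per iteration. It stores the input, a working memory $z$, a shift register $b\in\{0,1\}^s$ and two numbers $u,w$. It treats the printed symbols as follows.
\begin{itemize}
\item On $\mathsf{reset}$, it restores the initial value of $z$ and sets $u=1$ and $w=0$.
\item On $0$ or $1$, it shifts this bit into $b$.
\item On $\mathsf{step}$, it performs one iteration on $z$, with $b_j$ in place of the $j$th sign gate. If $y_j$ is the argument of that gate, it also sets
\[
u\gets u\prod_j\bigl(b_j\relu(y_j)+1-b_j\bigr),\qquad w\gets w+\sum_j(1-b_j)\relu(y_j).
\]
\end{itemize}
The cases are selected by multiplication with the indicator bits. The circuit halts at a $\mathsf{step}$ that yields $u>0$, $w=0$ and $\eta=1$, and returns the outputs of that step. Only its halting circuit needs sign gates, and small families remain small.

All factors and summands in the updates of $u$ and $w$ are non-negative. So $u>0$ and $w=0$ hold exactly if $b_j=\sign(y_j)$ for all $j$ in all steps since the last reset. In that case these steps are an initial part of the true computation. If the new circuit halts, no earlier step of this attempt had $\eta=1$, since it would have halted there. Its result is therefore correct. Conversely, if the original circuit halts, the word that loads the true sign values before each of its iterations is eventually printed. The new circuit halts at the end of that word at the latest.
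\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incomparable}]
A network over $\emptyset$ with outer recurrence can add $1$ to every feature in each layer and halt when $t\geq|V|$. On a cycle with all labels $0$, it outputs the length of the cycle. In a network with inner recurrence, all nodes of all such cycles have the same feature after each layer, by induction. The number of layers is fixed, so the output does not depend on the length.

By Example~\ref{ex:basic}, one layer with inner recurrence over $\emptyset$ maps a single node with label $x>0$ to $x^{\lceil x\rceil}$. Suppose that a network over $\{\sign\}$ with outer recurrence does the same. On a single node, each layer applies one of finitely many univariate polynomials, determined by the position in the period and the values of the sign gates. Let $\ell$ be a prime larger than all their degrees. There are only countably many finite sequences of these polynomials, so one sequence is used for infinitely many $x\in(\ell-1,\ell]$. Its composition is then the polynomial $x^\ell$. Hence $\ell$ is a product of smaller integers, a contradiction.
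\end{proof}

\end{document}
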